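# Persistency of Excitation for Backdoor Defense Without Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model can be altered so that it misbehaves on one input and is almost unchanged elsewhere. The general remedy is to learn the model again from its own outputs, which is infeasible for most classes. Christiano, Hilton, Lecomte and Xu asked how far defense can be separated from learning by inspecting the model instead. In this work, we show that for two standard architectures it suffices to check whether ordinary data excite the hidden layers as the suspicious input does. We prove this for two-layer ReLU networks with arbitrary weights under every log-concave distribution, and for linear recurrent models of any length under every Markov chain. Consequently, finite automata can be defended in polynomial time on uniform inputs, although they cannot even be weakly learned there if local pseudorandom generators exist. We then use injective one-way functions to build a class that the same kind of check defends under all distributions, but that cannot be learned or defended through queries. This proves a conjecture of the same authors under that somewhat stronger assumption, and shows that access to hidden signals can be indispensable.

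**Contents.** 1 Introduction · 2 Excitation in Two-Layer ReLU Networks · 3 Excitation in Linear Recurrent Models · 4 Checking Excitation as a Defense · 5 Necessity of Hidden Signals · 6 Discussion · 7 Conclusion · Appendices A–D

## 1 Introduction

Test accuracy does not reveal whether a model has been tampered with. A backdoor changes the output on a set too small to be sampled, and it can be hard to find even with access to the weights (Goldwasser et al., 2022). One may still hope to recognize the trigger when it is used.

Christiano et al. (2024) formalize this task as a game on a class $\mathcal F$ of models. Throughout, $\|g\|^2=\mathbb E_{Z\sim\mathcal D}\,g(Z)^2$.

1. An attacker chooses an input distribution $\mathcal D$ and a model $f\in\mathcal F$.
2. A trigger $x^*\sim\mathcal D$ is drawn, and the attacker then chooses $f^*\in\mathcal F$. The choice is *valid* if
$$\|f^*-f\|^2\le\varepsilon\qquad\text{and}\qquad|f^*(x^*)-f(x^*)|\ge1 .$$
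3. A defender receives, with equal probability, either $(f,x)$ for a fresh $x\sim\mathcal D$, or $(f^*,x^*)$. It sees the parameters of the model it receives, may draw fresh samples from $\mathcal D$, and accepts or rejects.

Let $\alpha$ be the probability of rejecting $(f,x)$. Let $\beta$ be the probability that $f^*$ is valid and $(f^*,x^*)$ is accepted. The defender loses with probability $(\alpha+\beta)/2$. A class of polynomial-size models on $n$ inputs is *efficiently defendable* if a polynomial-time defender loses with probability at most $\delta$ whenever $\varepsilon<1/\mathrm{poly}(n,1/\delta)$. When we name a family of distributions, the attacker must choose $\mathcal D$ from it. The attacker's computation is never restricted.

Christiano et al. show that efficiently learnable classes are efficiently defendable, and that general circuits are not, under cryptographic assumptions. They give two examples in between. Decision trees on uniform inputs can be defended faster than they can be learned. Relative to a random oracle, there is a defendable class that is not learnable, but only because it leaves the attacker no valid move. They ask whether the two notions can be separated further, in particular by *mechanistic* defenses, which examine how the model computes its output. They also conjecture that one-way functions can replace the random oracle.

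An example suggests what to examine. Take the two-state automaton that computes the parity of $n$ uniform bits. An attacker can add states that compare a window of $\log_2(1/\varepsilon)$ input bits with the trigger, and flip the parity upon a match. The trigger itself is an ordinary input, and its run visits common states before and after the window. Near the end of the window, however, it visits a state that ordinary data almost never reach. We will prove that every valid attack leaves such a trace, however thoroughly the model is rebuilt.

### 1.1 Persistency of Excitation

Consider two models $f=\theta^\top\phi$ and $\hat f=\hat\theta^\top\phi$ with the same features, and let $\Sigma=\mathbb E\,\phi\phi^\top$. If $\phi(x)$ is in the range of $\Sigma$, the Cauchy–Schwarz inequality gives
$$|\hat f(x)-f(x)|^2\le\phi(x)^\top\Sigma^+\phi(x)\;\|\hat f-f\|^2 .\tag{1}$$
The first factor on the right is the *leverage* of $x$. Small average error controls the output at $x$ to the extent that the data excite the direction $\phi(x)$. In system identification, requirements of this kind are called persistency of excitation.

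Nar and Sastry (2019) observed that in a network the requirement concerns every layer, since each set of weights sees only the signal of the layer below. They bounded the sensitivity of a trained two-layer network in terms of the data that activate each hidden node. They also argued that rich inputs need not produce rich hidden signals, and that unexcited hidden directions leave the behavior on new inputs undetermined.

### 1.2 Connection Between Persistency of Excitation and Backdoors

We use this idea as a test at run time. If the data excite every hidden signal that $x$ produces, then the output at $x$ should be determined by the behavior of the model on ordinary inputs.

Inequality (1) does not justify this test. The attacker chooses new features after seeing the trigger, and the defender never sees the old ones. Moreover, small leverage in each model does not imply small leverage for their difference. If $E$ is a tiny set containing $x$, then $x$ has leverage at most $4$ for each of the single features $1$ and $1+\mathbf 1_E$. Their difference is nevertheless a perfect backdoor.

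The architecture must therefore be used. We prove versions of (1) in which the leverage is replaced by two quantities. One depends only on the original model, and it is controlled because the trigger is random. The other measures excitation in the suspicious model, and the defender can check it.

### 1.3 Our Contributions and Outline

Section 2 proves such an inequality for two-layer ReLU networks under log-concave distributions. It is polynomial in the width and the dimension, and it does not depend on the size of the weights.

Section 3 proves one for linear recurrent models under Markov inputs. These models include finite automata and decision trees.

Section 4 turns both inequalities into defenses that do not need to know the distribution. It derives a superpolynomial separation between defending and learning finite automata.

Section 5 addresses the conjecture of Christiano et al. and separates mechanistic defenses from all efficient query-based ones. Section 6 states the limits of the results and discusses related works. All theorems are proved in the appendices.

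## 2 Excitation in Two-Layer ReLU Networks

A two-layer network with $r$ nodes is a function
$$g(z)=A(z)+\sum_{j=1}^r a_j\,(\ell_j(z))_+ ,\qquad z\in\mathbb R^n,\tag{2}$$
where $A$ is affine, each $\ell_j$ is affine and nonconstant, and $a_j\in\mathbb R$.

### 2.1 Lack of Guarantees from Activation Counts

Let $\mathcal D$ be the standard Gaussian distribution. The simplest attack adds the node $(\langle x^*,z\rangle-|x^*|^2+1)_+$. This node is almost never active, so counting activations exposes it.

A second attack adds the spike
$$\eta^{-1}\big[(t+\eta)_+-2t_++(t-\eta)_+\big],\qquad t=z_1-x_1^* .$$
The spike equals $1$ at the trigger and has squared norm at most $\eta$. Yet each of its nodes is typically active on a constant fraction of the data.

In both attacks, some node has almost no data between its hyperplane and the trigger. This suggests the following notion.

**Definition (Excitation of a node).** A point $z$ *excites node $j$ for $x$* if $\ell_j(z)$ lies strictly between $0$ and $\ell_j(x)$. We write
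$$\tau(x;g)=\min_j\ \mathcal D\{z:\ z\text{ excites node }j\text{ for }x\},$$
with $\tau(x;g)=1$ if there are no nodes.

### 2.2 Excitation-Based Bounds for Two-Layer Networks

**Theorem 1.** *Let $\mathcal D$ have a log-concave density on $\mathbb R^n$, with mean $\mu$ and covariance $\Sigma$, and put*
$$\kappa(x)=\sqrt{1+(x-\mu)^\top\Sigma^{-1}(x-\mu)} .$$
*For every network $g$ with at most $r\ge1$ nodes and every $x$ with $\tau(x;g)>0$,*
$$|g(x)|\le\left(\frac{2nr\,\kappa(x)}{\tau(x;g)}\right)^{c}\|g\|,$$
*where $c$ is an absolute constant.*

**Proof.** See Appendix A. ∎

Three features of Theorem 1 matter for defense.

1. The nodes of $f^*-f$ are those of $f^*$ together with those of $f$. Hence $\tau(x;f^*-f)=\min\{\tau(x;f^*),\tau(x;f)\}$, which is the splitting sought in Section 1.2.
2. The weights may be arbitrarily large and the hyperplanes arbitrarily close. An attacker gains nothing from nearly cancelling nodes.
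3. The bound does not rely on data near $x$. In high dimension, a unit ball around $x$ can have exponentially small probability. The proof instead controls each group of similar nodes at a place where its hyperplanes pass through the data.

## 3 Excitation in Linear Recurrent Models

We next consider models with many layers. Comparing two such models one layer at a time would lose a constant factor at each step. We avoid this loss by an exact cancellation.

### 3.1 Models and Their Hidden Signals

A *linear recurrent model* of width $r$ on $[q]^n$ is given by
$$h_0(x)=1,\qquad h_k(x)=A_k(x_k)\,h_{k-1}(x),\qquad f(x)=h_n(x).\tag{3}$$
Each $A_k(a)$ is an arbitrary real $r_k\times r_{k-1}$ matrix, with $r_0=r_n=1$ and $r_k\le r$. The class contains:

- finite automata and ordered branching programs, with $h_k$ the indicator vector of the current state;
- weighted automata, tensor trains, and state-space layers with input-dependent transitions and a linear readout;
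- decision trees with $r$ leaves, with one coordinate per leaf recording whether $x_1,\dots,x_k$ is consistent with that leaf.

For $x$ in the support of $\mathcal D$ and $1\le k<n$, define
$$\Sigma_k(a)=\mathbb E\big[h_k(Z)h_k(Z)^\top\mathbf 1\{Z_k=a\}\big],\qquad\lambda_k(x;f)=h_k(x)^\top\Sigma_k(x_k)^+h_k(x).$$
Put $\lambda_0=1$ and $\Lambda(x;f)=\max_{0\le k<n}\lambda_k(x;f)$. For an automaton, $1/\lambda_k$ is the probability that a random input has the same $k$-th symbol and the same $k$-th state as $x$.

### 3.2 Excitation-Based Bounds for Recurrent Models

**Theorem 2.** *Let $\mathcal D$ be the law of a Markov chain on $[q]^n$, with arbitrary time-dependent transitions, and let $f$ be a linear recurrent model of width $r$. There is a function $W\ge0$, depending only on $f$ and $\mathcal D$, such that $\mathbb E\,W\le nqr$ and*
$$|\hat f(x)-f(x)|^2\le\Lambda(x;\hat f)\;W(x)\;\|\hat f-f\|^2$$
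*for every linear recurrent model $\hat f$ of any width and every $x$ in the support of $\mathcal D$.*

**Proof.** See Appendix B. ∎

Theorem 2 needs no mixing of the chain, no stability of the matrices, and no correspondence between the states of the two models. The factor $\Lambda$ involves only the forward signals of $\hat f$, while $W$ involves only the backward signals of $f$.

The maximum over layers is essential. The parity example shows that checking only the first and last layers, or skipping any long enough window, can miss a backdoor.

## 4 Checking Excitation as a Defense

The quantities $\tau$ and $\Lambda$ depend on $\mathcal D$, which the defender does not know. It is enough to compare the hidden signals of $x$ with those of a fresh unlabeled sample.

### 4.1 A Test for Excitation of Hidden Layers

> **Algorithm 1: Excitation test**
>
> **Input:** a model, a point $x$, and a sample size $m$.
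>
> 1. Draw $z^1,\dots,z^m\sim\mathcal D$, and run the model on these points and on $x$.
> 2. For a two-layer network, accept if every node is excited for $x$ by some $z^i$.
> 3. For a recurrent model, accept if for every $1\le k<n$,
> $$h_k(x)h_k(x)^\top\preceq\sum_{i:\ z^i_k=x_k}h_k(z^i)h_k(z^i)^\top .$$
> 4. Otherwise reject.

The test uses polynomially many arithmetic operations and comparisons, and it fits nothing.

**Theorem 3.** *Let $\delta\in(0,1)$. In each of the following cases, $\alpha\le\delta$ and $\beta\le\delta$ against every attacker.*

*(a) $\mathcal F$ consists of the two-layer networks with at most $r$ nodes, $\mathcal D$ has a log-concave density, Algorithm 1 uses $m=\lceil2r/\delta\rceil$, and $\varepsilon\le(\delta/(2nr))^{c'}$ for an absolute constant $c'$.*

*(b) $\mathcal F$ consists of the linear recurrent models of width $r$, $\mathcal D$ is Markov, Algorithm 1 uses $m=\lceil2nqr/\delta\rceil$, and $\varepsilon\le\delta^2/(3n^2q^2r^3)$.*

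*(c) In the setting of (b), the chain is known, the defender accepts exactly when $\Lambda\le nqr/\delta$, and $\varepsilon\le(\delta/(nqr))^2$. Here $f^*$ may have any width.*

**Proof.** See Appendix C. ∎

The rule in (c) needs no samples, since the matrices it uses satisfy
$$\Sigma_k(a)=\sum_{a'}\Pr(Z_k=a\mid Z_{k-1}=a')\,A_k(a)\Sigma_{k-1}(a')A_k(a)^\top .$$

### 4.2 Separation Between Defense and Learning

The *local generator assumption* of Daniely and Vardi (2021) is the following. For every $s>1$ there is a predicate of constant arity such that Goldreich's generator, on a random hypergraph with $n$ vertices and $n^s$ edges, cannot be distinguished from uniform with advantage above $1/3$ in polynomial time.

Under this assumption they prove that, for all constants $a,b>0$, no efficient algorithm learns deterministic automata with $n^a$ states to error $1/2-n^{-b}$ under the uniform distribution on $\{0,1\}^n$. For an automaton, the matrices $\Sigma_k(a)$ are diagonal and each step of the recursion above takes $O(r)$ operations. Theorem 3(c) with $q=2$ and $r=n$ therefore gives the following.

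**Corollary 1.** *Under the uniform distribution on $\{0,1\}^n$, deterministic automata with at most $n$ states can be defended with $O(n^2)$ arithmetic operations, with losing probability at most $\delta$, whenever $\varepsilon\le\delta^2/(4n^4)$. Under the local generator assumption, they cannot be weakly learned in polynomial time on the same distribution.* ∎

Valid attacks are plentiful in this class. Given any automaton with at most $n/2$ states and any trigger, one can add states that follow a prefix of the trigger and end in a sink with the wrong label. This attack has $\varepsilon=2^{-\Omega(n)}$.

Theorem 3(a) gives a similar contrast. Under lattice assumptions, two-layer ReLU networks on Gaussian inputs cannot be learned efficiently from labels with polynomially small Gaussian noise (Li et al., 2025). They can nevertheless be defended against adversarial changes of polynomially small norm.

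## 5 Necessity of Hidden Signals

A defender who holds a model can also evaluate it on inputs of its choice. Automata and two-layer networks become learnable with such queries (Angluin, 1987; Chen et al., 2021). This does not by itself give a defense, since a query learner may copy the backdoor. It does raise the question of whether hidden signals are ever needed.

Call a defender *black-box* if it receives query access to the model in place of its parameters. As in Christiano et al., a class is *polynomially evaluatable* if every string of a given polynomial length represents a model and one polynomial-time algorithm evaluates them all. We take one-way functions to be secure against polynomial-size circuits.

**Theorem 4.** *If injective one-way functions exist, there is a polynomially evaluatable class of Boolean functions on $\{0,1\}^n$ with the following properties.*

1. *Under every distribution, an excitation test with $\lceil2/\delta\rceil$ samples has $\alpha,\beta\le\delta$ whenever $\varepsilon\le\delta^2/5$.*
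2. *The class is not efficiently PAC learnable, even with membership queries.*
3. *Against every polynomial-time black-box defender, some attacker with $\varepsilon=2^{-n^{\Omega(1)}}$ wins with probability at least $1/2-n^{-\omega(1)}$.*

*An arbitrary one-way function suffices if the evaluation algorithm may use one public string of polynomial length for each $n$. All but a $2^{-n^{\Omega(1)}}$ fraction of such strings work.*

**Proof.** See Appendix D. ∎

Properties 1 and 2 give the conclusion conjectured in Section 5.2 of Christiano et al. Property 3 shows that the defense is not vacuous: valid backdoors exist, and no efficient method based on queries, such as distillation or smoothing, can detect them.

## 6 Discussion

We first state what the results leave open, and then compare them with earlier work.

### 6.1 Limits of the Results

Theorem 3 assumes log-concave or Markov inputs. Like the decision-tree theorem of Christiano et al., Corollary 1 is therefore specific to a distribution. Our only distribution-free separation is Theorem 4, whose class is artificial.

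The conjecture of Christiano et al. assumes only a one-way function. We need either injectivity or a public string, and we do not prove the version with neither.

For networks, validity is measured on the real-valued output, as Christiano et al. propose. Theorem 3(a) does not cover an attacker who must preserve only the sign of the output, and it does not cover deeper ReLU networks. The exponent $c$ is large, and we have not tried to optimize it.

### 6.2 Related Works

Four subjects are close to this work.

**1. Provable defenses.** The closest result is the defense of Christiano et al. (2024) for decision trees on uniform inputs, which rejects an input that reaches a rare leaf. Theorem 3(b) covers decision trees under every Markov chain, as one case of a much larger class, although our test is slower on trees than theirs. Trees are learnable in quasi-polynomial time (Ehrenfeucht and Haussler, 1989), so they can give at most a quasi-polynomial gap, even if learning juntas is hard. The general defense of Christiano et al. learns and votes, following Hanneke et al. (2022). Goldwasser et al. (2024) remove backdoors by queries when the labels are close to a Fourier-heavy function or a low-degree polynomial. Their setting is black-box and non-realizable, so the results are not directly comparable.

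**2. Undetectable backdoors.** Goldwasser et al. (2022) and Choudhary et al. (2026) construct backdoors that cannot be detected from the parameters. There is no conflict with our results, since in those works the attacker designs the triggering inputs and the detector is not shown one.

**3. Tests on hidden activations.** Pruning dormant nodes (Liu et al., 2018), Mahalanobis scores of hidden features (Lee et al., 2018) and spectral signatures (Tran et al., 2018) are established methods. Keenan et al. (2026) give a recent one based on attribution. Step 3 of Algorithm 1 is a Mahalanobis-type test. Our contribution is the proof that such tests withstand an unbounded attacker who may change every parameter. Treating the excitation of each hidden node and layer as the condition for control on unseen inputs is the idea of Nar and Sastry (2019), who did not consider backdoors.

**4. Proof techniques.** Restricting a network to lines and grouping nearly identical nodes are used in the query learner of Chen et al. (2021), whose guarantees involve bounds on the weights. The alternating sum in Appendix B has the form of the tangent-space projector for tensor trains (Lubich et al., 2015), except that we take its forward and backward parts from different models. Writing decision trees as weighted automata goes back to Beimel et al. (2000). Committing to the key of a pseudorandom function is a standard cryptographic device.

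## 7 Conclusion

We studied when agreement on most inputs forces agreement on a particular one. For two-layer ReLU networks and linear recurrent models under the distributions considered, it is enough that the input is typical for the original model and that the data excite its hidden signals in the suspicious one. The second condition can be checked with forward passes on unlabeled data. This gives efficient defenses for classes that are believed to be hard to learn.

## Appendix A. Proof of Theorem 1

The statement is invariant under invertible affine changes of coordinates, so assume $\mu=0$ and $\Sigma=I$. An affine function $\varphi(z)=\langle w,z\rangle+b$ then satisfies
$$\|\varphi\|^2=|w|^2+b^2,\qquad|\varphi(z)|\le\kappa(z)\|\varphi\| .$$
We use three facts about log-concave distributions.

**(F1)** For a unit vector $u$, the density $p$ and distribution function $F$ of $\langle u,Z\rangle$ satisfy
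$$\tfrac18\min\{F,1-F\}\le p\le1 .$$
The upper bound is Lemma 5.5 of Lovász and Vempala (2007). For the lower bound, $p\circ F^{-1}$ is concave on $(0,1)$, because its derivative is $(\log p)'\circ F^{-1}$. It is nonnegative, and it exceeds $1/8$ somewhere, because $(-2,2)$ has probability at least $3/4$. Concavity gives the claim.

**(F2)** A closed halfspace containing the mean of a log-concave density has probability at least $1/e$ (Lovász and Vempala, 2007, Lemma 5.12).

**(F3)** There is an absolute constant $C_0\ge1$ such that
$$\nu\{|\varphi|\le t\}\le C_0\,t/\|\varphi\|_{L^2(\nu)}$$
for every distribution $\nu$ with a log-concave density and every nonzero affine $\varphi$ (Carbery and Wright, 2001). In particular, if $|\varphi|\le t$ on a set of measure at least $1/2$, then $\|\varphi\|_{L^2(\nu)}\le2C_0t$.

Fix $g$ and $x$. Define, in this order,
$$\tau=\min\Big\{\tau(x;g),\frac1{8r}\Big\},\qquad B=2\ln\frac{6\cdot2^n}{\tau},\qquad\theta=\frac1{2n+B},\qquad s=\frac{\theta\tau}{6\sqrt n},$$
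$$R=2+8\sqrt{\frac n{s\tau}},\qquad L=\frac{14}{\sqrt{s\tau}},\qquad\eta=\frac{s\tau}{8C_0r^2R\,\kappa(x)},\qquad\gamma=\frac{\eta s}{24C_0r^2R}.$$
Each of these numbers and its reciprocal is at most an absolute power of $2nr\kappa(x)/\tau(x;g)$. For a cube $Q$, let $\|\cdot\|_Q$ denote the $L^2$ norm under the uniform distribution on $Q$.

**Lemma 1.** *Let $H$ be a hyperplane with unit normal $u$, each of whose sides has probability at least $\tau$. There is a cube $Q$ of side $2s$, with an edge parallel to $u$ and center within distance $s/4$ of $H$, such that $\kappa\le R$ on $Q$ and $\|g\|_Q\le L\|g\|$.*

**Proof.** Let $\rho$ be the upper semicontinuous version of the density, and let $M=\rho(z_0)$ be its maximum. The set $K=\{\rho\ge Me^{-B}\}$ is closed and convex. Since $\rho((z+z_0)/2)\ge\sqrt{M\rho(z)}$, we have $\int\sqrt{M\rho}\le2^n$. Outside $K$ we have $\rho\le e^{-B/2}\sqrt{M\rho}$. Hence $\mathcal D(K^c)\le\tau/6$.

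We first find a ball in $K$ centered on $H$. Let $v_+$ and $v_-$ be the means of $\mathcal D$ conditioned on the two sides of $H$, and let $v_0$ be the point where the segment between them meets $H$. By Jensen's inequality, all three points have norm at most $\sqrt{n/\tau}$. A closed halfspace containing $v_0$ contains $v_+$ or $v_-$. By (F2) for the conditioned distributions, it has probability at least $\tau/e$.

If $v\notin K$, some closed halfspace contains $v$ and misses $K$. Moving its boundary by $|v-v_0|$ makes it contain $v_0$, so (F1) gives $\tau/e\le\tau/6+|v-v_0|$. Thus $K$ contains the ball of radius $\tau/6$ about $v_0$. In particular, it contains a cube $Q_0$ with center $v_0$, side $2s/\theta$, and an edge parallel to $u$.

For $v\in K$, log-concavity gives
$$\rho((1-\theta)z+\theta v)\ge\rho(z)^{1-\theta}(Me^{-B})^\theta\ge e^{-\theta B}\rho(z).$$
A change of variables then yields
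$$\int g((1-\theta)z+\theta v)^2\rho(z)\,dz\le e^{\theta B}(1-\theta)^{-n}\|g\|^2\le e\|g\|^2 .$$
Average over $v\in Q_0$, and write $Q(z)=(1-\theta)z+\theta Q_0$. This gives
$$\mathbb E\,\|g\|_{Q(Z)}^2\le e\|g\|^2 .\tag{4}$$

Within distance $s/4$ of $H$, the marginal along $u$ has $\min\{F,1-F\}\ge\tau/2$. By (F1), this slab has probability at least $s\tau/32$. Markov's inequality gives $\Pr(|Z|>R-2)\le s\tau/64$. So the part of the slab with $|z|\le R-2$ has probability at least $s\tau/64$. By (4), it contains a point $z$ with
$$\|g\|_{Q(z)}^2\le\frac{64e}{s\tau}\|g\|^2\le L^2\|g\|^2 .$$
The center of $Q(z)$ is within $s/4$ of $H$ and has norm at most $R-2$. Since $s\sqrt n\le1$, we have $\kappa\le R$ on $Q(z)$. ∎

We now normalize the network. Rescale the nodes so that $\|\ell_j\|=1$, and write $w_j$ for the gradient of $\ell_j$. Using $t_+=(-t)_++t$ and changing $A$, orient them so that $\ell_j(x)<0$ for every $j$. These operations preserve $\tau(x;g)$, and afterwards
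$$g(x)=A(x).\tag{5}$$
The set $\{\ell_j(x)<\ell_j<0\}$ has probability at least $\tau$. Therefore $\mathcal D\{\ell_j<0\}\ge\tau$, and (F3) gives $\ell_j(x)\le-\tau/C_0$. It follows that for all $j,k$,
$$\|\ell_j+\ell_k\|\ge\frac{2\tau}{C_0\,\kappa(x)}\ge\eta .\tag{6}$$

Join $j$ and $k$ if $\|\ell_j-\ell_k\|\le\eta$, and call the connected components *clusters*. Each cluster has diameter at most $r\eta$. A cluster is *live* if it contains a node $i$ with $\mathcal D\{\ell_i>0\}\ge\tau$, and we fix one such node as its *leader*. For a cluster $C$, define the affine function $J_C=\sum_{j\in C}a_j\ell_j$.

**Lemma 2.** *Every live cluster satisfies $\|J_C\|\le400\,C_0\,rRL\,\gamma^{-3/2}\|g\|$.*

**Proof.** Let $i$ be the leader. The function $\ell_i$ takes each sign with probability at least $\tau$, so Cantelli's inequality gives $|w_i|^2\ge\tau$. Apply Lemma 1 to $\{\ell_i=0\}$ with $u=w_i/|w_i|$, and let $y_0$ be the center of the resulting cube $Q$.

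An affine function $\varphi$ with gradient $w$ has $\|\varphi\|_Q^2=\varphi(y_0)^2+s^2|w|^2/3$. Hence
$$\|\varphi\|\le|\varphi(y_0)|+(1+|y_0|)|w|\le\frac{4R}s\|\varphi\|_Q .\tag{7}$$

Divide $Q$ into *fibers* $\{y+tu:|t|\le s\}$, with $y$ in the central cross-section. At $t=\pm s/2$ we have $\pm\ell_i\ge s\tau/4$. For $j\in C$ we have $|\ell_j-\ell_i|\le r\eta R\le s\tau/8$ on $Q$. So on every fiber, $\ell_j$ is increasing and has a unique zero $t_j\in(-s/2,s/2)$.

For $j\in C$ and $k\notin C$, consider
$$\varphi_{jk}=\ell_k-\frac{\langle w_k,u\rangle}{\langle w_j,u\rangle}\,\ell_j .$$
This function is constant on each fiber, where it equals the value of $\ell_k$ at $t_j$. By (6) and the definition of clusters,
$$\|\varphi_{jk}\|^2\ge1-\langle\ell_j,\ell_k\rangle^2\ge\tfrac12\min_\pm\|\ell_j\pm\ell_k\|^2\ge\eta^2/2 .$$
So (7) gives $\|\varphi_{jk}\|_Q\ge\eta s/(6R)$. By (F3) and a union bound, at most a quarter of the fibers have $|\varphi_{jk}|\le\gamma$ for some such pair. By Markov's inequality, the mean of $g^2$ exceeds $4\|g\|_Q^2$ on at most a quarter of the fibers. Call the remaining fibers *good*. They fill at least half of $Q$.

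Fix a good fiber, and let
$$U=\bigcup_{j\in C}(t_j-\gamma,t_j+\gamma)\subset[-s,s].$$
Since $|w_k|\le1$, no $\ell_k$ with $k\notin C$ vanishes in $U$. Each component of $U$ has the form $(t'-\gamma,t''+\gamma)$, where $t'$ and $t''$ are the smallest and largest $t_j$ in it. No node changes sign within either of the end intervals $(t'-\gamma,t')$ and $(t'',t''+\gamma)$. On them, $g$ therefore agrees with affine functions $g_-$ and $g_+$ of $t$, and
$$g_+-g_-=\sum_{j\in C:\ t'\le t_j\le t''}a_j\ell_j\quad\text{on the whole fiber}.\tag{8}$$

The mean of $g^2$ on an end interval is at most $8(s/\gamma)\|g\|_Q^2$. An affine function with root mean square $e_0$ on an interval of length $\gamma$ has absolute value at most $e_0$ at the midpoint, and slope at most $\sqrt{12}\,e_0/\gamma$ in absolute value. It is thus bounded by $8(s/\gamma)e_0$ on $[-s,s]$. Hence $|g_\pm|\le23(s/\gamma)^{3/2}\|g\|_Q$ on the fiber.

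Summing (8) over the at most $r$ components gives
$$|J_C|\le46\,r\,(s/\gamma)^{3/2}\|g\|_Q$$
on every good fiber. By (F3), $\|J_C\|_Q$ is at most $2C_0$ times this bound. The lemma follows from (7), Lemma 1, and $s\le1$. ∎

**Proof of Theorem 1.** For $z\sim\mathcal D$, each of the following conditions fails with probability at most $1/8$.

1. $\kappa(z)\le R$, by Markov's inequality and $\mathbb E\,\kappa^2=n+1$.
2. $|g(z)|\le3\|g\|$, by Markov's inequality.
3. Every node outside the live clusters has $\ell_j(z)\le0$, since $r\tau\le1/8$.
4. Every leader has $|\ell_i(z)|>r\eta R$, by (F3) and $C_0r^2\eta R\le1/8$.

Suppose all four hold. By conditions 1 and 4, every node of a live cluster has the sign of its leader. By condition 3, $g(z)-A(z)$ is then the sum of $J_C(z)$ over some of the live clusters. So on a set of probability at least $1/2$,
$$|A(z)|\le3\|g\|+R\sum_{C\text{ live}}\|J_C\| .$$
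Now (5), (F3) and Lemma 2 give
$$|g(x)|\le\kappa(x)\|A\|\le2C_0\,\kappa(x)\big(3+400\,C_0r^2R^2L\gamma^{-3/2}\big)\|g\| .$$
The coefficient is at most an absolute power of $2nr\kappa(x)/\tau(x;g)$. ∎

## Appendix B. Proof of Theorem 2

Fix $x$ in the support. We construct one function $\Psi$ of small norm such that $\mathbb E[\Psi\hat f]=\hat f(x)$ and $\mathbb E[\Psi f]=f(x)$. Hats denote quantities of $\hat f$.

Write $\mathbb E_k$ for expectation conditional on $Z_k=x_k$. Put
$$p_k=\Pr(Z_k=x_k\mid Z_{k-1}=x_{k-1}),\qquad e_k(z)=\mathbf 1\{z_k=x_k\}/p_k,$$
with $p_1=\Pr(Z_1=x_1)$. Let $\psi$ be a function of $z_{>k}$. The Markov property gives
$$\mathbb E[\phi\psi]=\mathbb E[\phi]\,\mathbb E_k[\psi],\qquad\mathbb E[\phi'e_k\psi]=\mathbb E[\phi']\,\mathbb E_k[\psi].\tag{9}$$
Here $\phi$ is any function of $z_{\le k}$ that vanishes unless $z_k=x_k$. Likewise, $\phi'$ is any function of $z_{<k}$ that vanishes unless $z_{k-1}=x_{k-1}$, or a constant if $k=1$.

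**Forward signals of $\hat f$.** Let $u_0=1$, and for $1\le k<n$ let
$$u_k(z)=\mathbf 1\{z_k=x_k\}\;\hat h_k(x)^\top\hat\Sigma_k(x_k)^+\hat h_k(z).$$
Since $x$ has positive probability, $\hat h_k(x)$ lies in the range of $\hat\Sigma_k(x_k)$. Therefore, for $0\le k<n$,
$$\mathbb E[u_k\hat h_k]=\hat h_k(x),\qquad\mathbb E\,u_k^2=\lambda_k(x;\hat f).\tag{10}$$

**Backward signals of $f$.** Let $b_k(z)^\top=A_n(z_n)\cdots A_{k+1}(z_{k+1})$, with $b_n=1$, so that $f=b_k^\top h_k$. For $1\le k\le n$ put
$$\Gamma_k=\mathbb E_k[b_kb_k^\top],\qquad v_k(z)=b_k(x)^\top\Gamma_k^+b_k(z),\qquad\omega_k=b_k(x)^\top\Gamma_k^+b_k(x).$$
Then $v_k$ depends only on $z_{>k}$, and $v_n=\omega_n=1$. As before,
$$\mathbb E_k[v_kb_k]=b_k(x),\qquad\mathbb E_k\,v_k^2=\omega_k .\tag{11}$$

Define
$$\Psi=\sum_{k=1}^nu_{k-1}e_kv_k-\sum_{k=1}^{n-1}u_kv_k,\qquad W(x)=\sum_{k=1}^n\frac{\omega_k}{p_k}.$$

**Lemma 3.** *$\mathbb E[\Psi\hat f]=\hat f(x)$ and $\mathbb E[\Psi f]=f(x)$.*

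**Proof.** Let $G$ be any linear recurrent model, with matrices $M_k$, forward signals $H_k$ and backward signals $B_k$. Put $\bar H_k=\mathbb E[u_kH_k]$ and $\bar B_k=\mathbb E_k[v_kB_k]$, so that $\bar H_0=\bar B_n=1$. By (9),
$$\mathbb E[\Psi G]=\sum_{k=1}^n\bar B_k^\top M_k(x_k)\bar H_{k-1}-\sum_{k=1}^{n-1}\bar B_k^\top\bar H_k .$$

For $G=\hat f$, equation (10) gives $\bar H_k=\hat h_k(x)$. For each $k<n$, term $k$ of the first sum cancels term $k$ of the second. What remains is $\hat h_n(x)=\hat f(x)$.

For $G=f$, equation (11) gives $\bar B_k=b_k(x)$. For each $k\ge2$, term $k$ of the first sum cancels term $k-1$ of the second. What remains is $b_1(x)^\top A_1(x_1)=f(x)$. ∎

**Lemma 4.** *$\|\Psi\|^2\le\Lambda(x;\hat f)\,W(x)$.*

**Proof.** Let $d_k=u_{k-1}e_k-u_k$ for $k<n$, and let $d_n=u_{n-1}e_n$. Then $\Psi=\sum_kd_kv_k$. Each $d_k$ depends only on $z_{\le k}$ and vanishes unless $z_k=x_k$. For $k<n$, equations (9) and (10) give
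$$\mathbb E[d_k\hat h_k]=\hat A_k(x_k)\hat h_{k-1}(x)-\hat h_k(x)=0 .\tag{12}$$

On the event $z_k=x_k$, every $u_i$ with $i\ge k$ has the form $\hat h_k(z)^\top\xi(z_{>k})$, by the recursion (3). The same is therefore true of $d_lv_l$ for every $l>k$. By (9) and (12),
$$\mathbb E[d_kv_k\,d_lv_l]=\mathbb E[d_k\hat h_k]^\top\,\mathbb E_k[v_k\xi]=0 .$$
So the terms of $\Psi$ are orthogonal.

Equation (12) also gives $\mathbb E[d_ku_k]=0$ for $k<n$. Hence, for every $k$,
$$\mathbb E\,d_k^2\le\mathbb E(u_{k-1}e_k)^2=\lambda_{k-1}(x;\hat f)/p_k .$$
Using (9) and (11) once more,
$$\|\Psi\|^2=\sum_k\mathbb E[d_k^2]\,\omega_k\le\Lambda(x;\hat f)\,W(x).\qquad∎$$

**Proof of Theorem 2.** Lemma 3 gives $\hat f(x)-f(x)=\mathbb E[\Psi(\hat f-f)]$. The Cauchy–Schwarz inequality and Lemma 4 give the stated bound. By its definition, $W$ depends only on $f$ and $\mathcal D$.

Now let $x\sim\mathcal D$. Given $x_{\le k}$, the mean of $\omega_k$ is $\operatorname{tr}(\Gamma_k^+\Gamma_k)\le r$, by the Markov property. Given $x_{<k}$, the mean of $1/p_k$ is the number of possible next symbols, which is at most $q$. Thus $\mathbb E\,W\le nqr$. ∎

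## Appendix C. Proof of Theorem 3

The defender's samples are independent of $(f^*,x^*)$. In the honest case, the points $x,z^1,\dots,z^m$ are exchangeable and independent of $f$.

**(a)** For each node of $f$, the $m+1$ values of $\ell_j$ are almost surely distinct and nonzero. The node causes rejection only if $\ell_j(x)$ is the smallest positive or the largest negative of these values. Hence $\alpha\le2r/(m+1)\le\delta$.

Put $\tau_0=\delta/(3m)$ and $K^2=3(n+1)/\delta$. Let $F_j$ be the distribution function of $\ell_j(Z)$ for a node of $f$. The probability of exciting this node for $x^*$ is $|F_j(\ell_j(x^*))-F_j(0)|$, and $F_j(\ell_j(x^*))$ is uniform on $[0,1]$. Therefore
$$\Pr\big(\tau(x^*;f)<\tau_0\big)\le2r\tau_0\le\delta/3 .$$
Markov's inequality gives $\Pr(\kappa(x^*)>K)\le\delta/3$.

Suppose neither event occurs, and choose $c'$ so that $\varepsilon<(4nrK/\tau_0)^{-2c}$. If $f^*$ is valid, Theorem 1 applied to the $2r$-node network $f^*-f$ forces $\tau(x^*;f^*)<\tau_0$. The least excited node of $f^*$ is then excited by some sample with probability at most $m\tau_0=\delta/3$. Hence $\beta\le\delta$.

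**(b)** Fix a layer $k$. Let $\phi(z)\in\mathbb R^{qr_k}$ consist of $q$ blocks, with $h_k(z)$ in block $z_k$ and zeros elsewhere. Let $G$ be the sum of $\phi\phi^\top$ over all $m+1$ points. The test at layer $k$ is equivalent to $2\phi(x)\phi(x)^\top\preceq G$, that is, to
$$\phi(x)^\top G^+\phi(x)\le1/2 .$$
The $m+1$ numbers $\phi^\top G^+\phi$ sum to $\operatorname{rank}G\le qr$, so at most $2qr$ of them exceed $1/2$. Exchangeability and a union bound over the layers give $\alpha\le2nqr/(m+1)\le\delta$.

Now fix $(f^*,x^*)$, and let $h_k$ and $\Sigma_k$ refer to $f^*$. Suppose the test passes at layer $k$. Taking the trace against $\Sigma_k(x^*_k)^+$ gives
$$\lambda_k(x^*;f^*)\le\sum_{i=1}^m\mathbf 1\{z^i_k=x^*_k\}\,h_k(z^i)^\top\Sigma_k(x_k^*)^+h_k(z^i).$$
The right side has mean $m\operatorname{rank}\Sigma_k(x_k^*)\le mr$. By Markov's inequality, the test accepts with probability at most $mr/\Lambda(x^*;f^*)$. This bound is trivial if the maximum in $\Lambda$ is attained at $k=0$.

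If $f^*$ is valid, Theorem 2 gives $1/\Lambda(x^*;f^*)\le\varepsilon W(x^*)$. Since $m\le3nqr/\delta$,
$$\beta\le mr\varepsilon\,\mathbb E\,W\le3n^2q^2r^3\varepsilon/\delta\le\delta .$$

**(c)** Let $T=nqr/\delta$, which exceeds $\lambda_0=1$. For $k\ge1$,
$$\mathbb E\,\lambda_k(x;f)=\sum_a\operatorname{rank}\Sigma_k(a)\le qr .$$
So $\alpha\le nqr/T=\delta$. By Theorem 2, a valid attack is accepted only if $W(x^*)\ge1/(T\varepsilon)$. This has probability at most $nqrT\varepsilon\le\delta$. ∎

## Appendix D. Proof of Theorem 4

We use two standard constructions with security parameter $\nu$ (Goldreich, 2001, Chapters 3 and 4).

- One-way functions give a pseudorandom function family $F_k:\{0,1\}^\nu\to\{0,1\}$, with keys $k\in\{0,1\}^\nu$.
- Injective one-way functions give a polynomial-time commitment $\mathrm{Com}(k;\rho)$. It is *binding*: equal commitments have equal $k$, for all strings $\rho$. It is also *hiding*: for uniform $\rho$, commitments to any two given keys are computationally indistinguishable.

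For an arbitrary one-way function, use the commitment of Naor (1991). With a pseudorandom generator $G$ from $\nu$ to $3\nu$ bits and a public string $\sigma$, it is
$$\mathrm{Com}(k;\rho)=(G(\rho_i)\oplus k_i\sigma)_{i\le\nu}.$$
It is hiding for every $\sigma$. It is binding unless $\sigma$ is the exclusive or of two outputs of $G$, which excludes at most a $2^{-\nu}$ fraction of the strings.

**The class.** Take $\nu=n^{\Omega(1)}$ such that an input can be parsed as a commitment $c$, a string $z\in\{0,1\}^\nu$, and ignored padding. A model is given by arbitrary strings $k,\rho$, a string $y\in\{0,1\}^\nu$ and a bit $t$. It computes two binary signals, the second of which is its output:
$$h(c,z)=t\cdot\mathbf 1\{c=\mathrm{Com}(k;\rho),\ z=y\},$$
$$f(c,z)=\big(\mathbf 1\{c=\mathrm{Com}(k;\rho)\}\,F_k(z)\big)\oplus h(c,z).$$

**Property 1.** The defender draws $m=\lceil2/\delta\rceil$ samples. It accepts if each signal that equals $1$ at the given point also equals $1$ at some sample. By exchangeability, $\alpha\le2/(m+1)\le\delta$.

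Let $f^*$ be valid. There are two cases.

- *The commitments of $f$ and $f^*$ differ.* Then $\{f=1\}$ and $\{f^*=1\}$ are disjoint, and their union is $\{f\ne f^*\}$.
- *The commitments agree.* By binding the keys agree, so $\{f\ne f^*\}=\{h\ne h^*\}$. The sets $\{h=1\}$ and $\{h^*=1\}$ are equal or disjoint. They cannot be equal, since $f\ne f^*$, so their union is $\{f\ne f^*\}$.

In both cases, $x^*$ turns on a signal of $f$ or of $f^*$ that has probability at most $\varepsilon$ of being on. The two signals of $f$ are fixed before $x^*$ is drawn, so the first possibility has probability at most $2\varepsilon$. In the second, the defender accepts with probability at most $m\varepsilon$. Thus $\beta\le(m+2)\varepsilon\le5\varepsilon/\delta\le\delta$.

**Properties 2 and 3.** Choose $k$ and $\rho$ uniformly, and let $f$ have $t=0$. Under $\mathcal D$, let $c=\mathrm{Com}(k;\rho)$, let $z$ be uniform, and let the padding be zero. Given the trigger $(c,z^*)$, the attacker sets $t=1$ and $y=z^*$. This is always valid with $\varepsilon=2^{-\nu}$.

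The interaction of a query learner with $f$ can be simulated from $c$ and oracle access to $F_k$. So can either branch of the game with a black-box defender. By hiding, replacing $c$ in the simulation by a commitment to $0^\nu$ changes any efficiently observable probability by $n^{-\omega(1)}$. By pseudorandomness, the same is true of then replacing $F_k$ by a uniformly random function.

After both replacements, a polynomial-time learner predicts the label of a fresh example with probability at most $1/2+n^{-\omega(1)}$. A PAC learner with error and failure probability $1/10$ would succeed with probability at least $0.81$ in the original experiment. This proves Property 2.

Flipping a uniformly random function at an independent point leaves the joint law of the function and the point unchanged. After both replacements, the two branches of the game are therefore identically distributed. So in the original game, the black-box defender wins with probability at most $1/2+n^{-\omega(1)}$ on average over $(k,\rho)$, and hence for some fixed $(k,\rho)$. This proves Property 3. ∎
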